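# Aubin Property With and Without Uniqueness: Homogeneous Cones, Matrix Cones and Smooth Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** For canonically perturbed programs with $C^2$ data and a constraint $g(x)\in K$, we ask for which closed convex sets $K$ the Aubin property of the critical point map always forces local uniqueness. Local optimality is not assumed. We answer the question for four families.

- A homogeneous cone has this property if and only if no three of its indices carry the block dimensions $(1,1,0)$ of Vinberg's cone.
- The copositive, completely positive and doubly nonnegative cones have it if and only if the matrix order is at most three.
- Semidefinite cones with a chordal sparsity pattern always have it in the Hermitian case. In the real case they have it only for block diagonal patterns.
- For convex $C^2$ inequalities the Mangasarian–Fromovitz condition is not sufficient, contrary to a statement in a preprint of Klatte and Kummer. Under that condition we determine the weakest requirement on the active gradients which guarantees the property near a given point.

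**Keywords** Cone constrained optimization · Aubin property · Strong regularity · Homogeneous cones · Copositive programming · Branch set

**Mathematics Subject Classification** 49K40 · 90C31 · 49J53 · 90C22

## 1 Introduction

Let $K\subset\mathbb R^m$ be closed and convex, and let $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be $C^2$ functions. We study the family

$$P(p),\ p=(a,b):\qquad \min_x\ f(x)-\langle a,x\rangle\quad\text{subject to}\quad g(x)-b\in K. \tag{1}$$

Its *critical point map* $\Sigma$ assigns to $p$ the solutions $(x,\lambda)$ of the Karush–Kuhn–Tucker system

$$Df(x)+Dg(x)^T\lambda=a,\qquad \lambda\in N_K(g(x)-b), \tag{2}$$

where $N_K$ is the normal cone. The map $\Sigma$ has the *Aubin property* at a point $(0,(\bar x,\bar\lambda))$ of its graph if, for some $\kappa$ and some neighborhood $W$ of $(\bar x,\bar\lambda)$,

$$\operatorname{dist}(w,\Sigma(p'))\le\kappa\|p-p'\|\qquad\text{for all } p,p' \text{ near } 0 \text{ and all } w\in\Sigma(p)\cap W .$$

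If $\Sigma$ is in addition locally single-valued, then (2) is *strongly regular*. Our question is for which sets $K$ the first property implies the second for all $f$ and $g$.

Dontchev and Rockafellar [7] proved the implication for polyhedral $K$. Klatte and Kummer [12] showed that the Aubin property always forces constraint nondegeneracy, and obtained the implication for convex programs. It was established at local minimizers of second-order cone and semidefinite programs in [5,6]. Ma and Sun [14] proved it at arbitrary critical points for $C^2$-cone reducible sets. They also constructed a semialgebraic set for which it fails. An earlier counterexample of Kummer [11, Ex. BE.4] has a piecewise quadratic objective. For definable problems, Ouyang and Milzarek [16] gave a criterion in terms of an Euler characteristic depending on the objective, and proved the implication at local minimizers.

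These results do not decide the question for the standard constraint sets that are not cone reducible. For one such class an answer is stated in Section 5 of the preprint [12]: the implication should hold whenever $K$ is described by $C^2$ inequalities satisfying the Mangasarian–Fromovitz constraint qualification (MFCQ). This is not correct. Take

$$f(x)=x_3-\tfrac32(x_1^2+x_2^2),\qquad g(x)=x,\qquad K=\{y\in\mathbb R^3\mid (y_1+y_2)^2\le y_3,\ (y_1-y_2)^2\le y_3\}. \tag{3}$$

We shall see that $\Sigma$ has the Aubin property at $\bar x=0$, $\bar\lambda=(0,0,-1)$. Yet for $a=(\varepsilon,0,0)$ and $b=0$ the three points $(-\varepsilon,0,\varepsilon^2)$ and $(\varepsilon/3,\pm2\varepsilon/3,\varepsilon^2)$ are stationary.

We obtain the following classifications.

| Constraint set | The implication holds for all $f,g$ if and only if | Theorem |
|---|---|---|
| all convex $C^2$ systems with prescribed active gradients at $\bar y$ satisfying MFCQ, near $\bar y$ | the gradients satisfy condition (CQ) | 2 |
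| two convex analytic inequalities with a Slater point | $K$ is nowhere of the form $\xi\ge\lvert st\rvert$ in local analytic coordinates | 3 |
| copositive, completely positive, doubly nonnegative matrices | the order is at most 3 | 4 |
| real semidefinite matrices with a chordal pattern | the pattern is block diagonal | 5 |
| Hermitian semidefinite matrices with a chordal pattern | (always) | 5 |
| homogeneous cones | there is no Vinberg triple | 6 |

The positive results cover many cones that are not $C^2$-cone reducible. They also hold when $Df$ is replaced by an arbitrary $C^1$ map. The negative results need only $g(x)=x$ and a quadratic $f$.

Two mechanisms are behind the table. First, if uniqueness fails under the Aubin property, it fails along a set of codimension at most two, so smaller sets of degenerate points can be ignored. This rests on a theorem on branch sets from [15]. For piecewise affine maps the role of codimension two goes back to Kuhn and Löwen [13]. Second, uniqueness does fail when a product $st$ of two local coordinates enters a conic constraint in the way described in Section 4.

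We do not classify all convex sets. Nor do we settle the conjecture of [8], which asks for the implication at local minimizers without any definability assumption.

Section 2 collects the tools. Sections 3 and 4 establish the two mechanisms. Sections 5, 6 and 7 treat inequality systems, matrix cones and homogeneous cones.

## 2 Preliminaries

We write $B(u,\rho)$ for a closed ball, $\mathcal H^k$ for Hausdorff measure, $T_K$ for the tangent cone, $\Pi_K$ for the metric projection, and $\Gamma_K=\operatorname{gph}N_K$. The map $z\mapsto(\Pi_Kz,\,z-\Pi_Kz)$ is a bi-Lipschitz homeomorphism of $\mathbb R^m$ onto $\Gamma_K$, with inverse $(y,\lambda)\mapsto y+\lambda$. For a cone $K$, the polar is $K^-$ and the dual is $K^*=-K^-$. One has $(y,\lambda)\in\Gamma_K$ if and only if $(\lambda,y)\in\Gamma_{K^-}$.

Let $X$ be a locally closed subset of a Euclidean space. We call a Lipschitz map $\Theta:X\to\mathbb R^d$ *regular* at $\bar u\in X$, with rate $c>0$, if there is $\varepsilon>0$ such that

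$$\Theta(X\cap B(u,\rho))\supset B(\Theta(u),c\rho)\qquad\text{for all } u\in X\cap B(\bar u,\varepsilon),\ 0<\rho<\varepsilon .$$

This is equivalent to the Aubin property of $\Theta^{-1}$. The following persistence result is standard.

**Proposition 1** (see [11, §4.1]) *Let $\Theta$ be regular at $\bar u$ with rate $c$, and let $\Theta'-\Theta$ have a Lipschitz constant less than $c/2$ near $\bar u$. Then $\Theta'$ is regular at $\bar u$, and it is injective near $\bar u$ if and only if $\Theta$ is.*

In particular, the restriction to $X$ of a $C^1$ map may be replaced by the restriction of its derivative at $\bar u$. This suggests two properties of $K$ alone.

**Definition 1** Let $(\bar y,\bar\lambda)\in\Gamma_K$.

- $K$ is *rigid* at $(\bar y,\bar\lambda)$ if the following holds for every $n\ge0$ and every linear map $M:\mathbb R^n\times\mathbb R^{2m}\to\mathbb R^{n+m}$. If the restriction of $M$ to $\mathbb R^n\times\Gamma_K$ is regular at $(0,\bar y,\bar\lambda)$, then it is injective near this point.
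- $K$ *branches* at $(\bar y,\bar\lambda)$ if, for some symmetric matrix $H$, the map $(y,\lambda)\mapsto Hy+\lambda$ on $\Gamma_K$ is regular at $(\bar y,\bar\lambda)$ but injective on no neighborhood of it.

We say that $K$ is rigid if it is rigid at every point of $\Gamma_K$, and that it branches if it does so at some point.

The two properties exclude each other and depend only on the germ of $\Gamma_K$. We also use them for sets that are locally $C^2$-diffeomorphic to convex sets. The normal cone is then the polar of the tangent cone.

**Lemma 1** *(a) Let $(\bar x,\bar\lambda)\in\Sigma(0)$, and let $K$ be rigid at $(g(\bar x),\bar\lambda)$. Then the Aubin property of $\Sigma$ at $(0,(\bar x,\bar\lambda))$ implies strong regularity. This remains true if $Df$ in (2) is replaced by any $C^1$ map.*

*(b) If $K$ branches at $(\bar y,\bar\lambda)$, then for $g(x)=x$ and some quadratic $f$ the map $\Sigma$ has the Aubin property at $(0,(\bar y,\bar\lambda))$ without being locally single-valued.*

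*Proof* (a) On $\mathbb R^n\times\Gamma_K$ consider the $C^1$ map
$$\Theta(x,y,\lambda)=(Df(x)+Dg(x)^T\lambda,\ g(x)-y).$$
The set $\Theta^{-1}(a,b)$ consists of the triples $(x,g(x)-b,\lambda)$ with $(x,\lambda)\in\Sigma(a,b)$. So the Aubin property of $\Sigma$ means that $\Theta$ is regular. Proposition 1 and rigidity show that $\Theta$ is then locally injective.

(b) Take $f(x)=\frac12\langle H(x-\bar y),x-\bar y\rangle-\langle\bar\lambda,x\rangle$. With $y=x-b$, system (2) becomes
$$Hy+\lambda=H\bar y+\bar\lambda+a-Hb,\qquad (y,\lambda)\in\Gamma_K .\qquad\square$$

**Lemma 2** *Rigidity and branching are preserved, at corresponding points,*

*(i) by local $C^2$ diffeomorphisms,*

*(ii) by passing from $K$ to $K\times\mathbb R^l$ or to $K\times\{0\}$,*

*(iii) by passing from a cone $K$ to $K^-$ or $K^*$.*

*Proof* (i) A diffeomorphism $\Phi$ acts on $\Gamma_K$ through the $C^1$ diffeomorphism
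$$(y,\lambda)\mapsto(y',\lambda')=(\Phi(y),D\Phi(y)^{-T}\lambda).$$
Hence rigidity is preserved, by Proposition 1. Put $J=D\Phi(\bar y)$ and $B=D^2\langle\bar\lambda',\Phi\rangle(\bar y)$. The derivative of $H'y'+\lambda'$ with respect to $(y,\lambda)$ is the linear map $J^{-T}(Hy+\lambda)$, where $H=J^TH'J-B$. The correspondence $H'\leftrightarrow H$ is a bijection of the symmetric matrices, so branching is preserved as well.

(ii) In both cases the new graph is the product of $\Gamma_K$ with a linear space of dimension $l$. For rigidity, absorb this factor into $\mathbb R^n$. For branching, use $H\oplus I$.

(iii) Passing to $K^-$ exchanges $y$ and $\lambda$, which does not affect rigidity. For branching we may assume that $H$ is invertible, by Proposition 1. Then $H^{-1}\lambda+y=H^{-1}(Hy+\lambda)$. The case of $K^*$ follows from (i). $\square$

A map is *discrete* if its fibers consist of isolated points. Its *branch set* consists of the points near which it is not injective. By $\operatorname{ind}$ we denote the local Brouwer degree.

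**Proposition 2** *Let $\Psi$ be a continuous map from an open subset of $\mathbb R^d$ to $\mathbb R^d$.*

*(a)* (Fusek [9]) *If $\Psi$ is Lipschitz and directionally differentiable near $\bar u$, and regular at $\bar u$, then it is open and discrete near $\bar u$.*

*(b)* ([1, Thm. 1.2]) *If $\Psi$ is open and discrete near $\bar u$ and $|\operatorname{ind}(\Psi,\bar u)|=1$, then it is injective near $\bar u$.*

*(c)* (Martio, Rickman and Väisälä [15]; see [17, III.5.3]) *If $d\ge2$ and $\Psi$ is open and discrete with nonempty branch set $\mathcal B$, then $\mathcal H^{d-2}(\Psi(\mathcal B))>0$.*

*(d)* (Ma and Sun [14, Thm. 3.4]) *Let $\Psi(u)=A(u-\Pi_Cu)+A'\Pi_Cu$ with square matrices $A,A'$ and a closed convex set $C$. If $\Psi$ is open and discrete near a point $\bar u\in C$, then $|\operatorname{ind}(\Psi,\bar u)|=1$.*

If $K$ is semialgebraic, then $\Pi_K$ is Lipschitz and semialgebraic, hence directionally differentiable. In three cases we need the derivative explicitly. Write $C(y,\lambda)=T_K(y)\cap\lambda^\perp$ for the critical cone.

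**Proposition 3** (Bonnans, Cominetti and Shapiro [3, Thm. 7.2], with the second-order calculus in [4, Ch. 3 and §5.3]) *For each of the sets $K$ below, $\Pi_K$ is directionally differentiable. For $(y,\lambda)\in\Gamma_K$,*

$$\Pi_K'(y+\lambda;d)=\operatorname{argmin}\{\|u-d\|^2+q(u)\mid u\in C(y,\lambda)\}, \tag{4}$$

*where $q$ is convex on $C(y,\lambda)$ and is given as follows.*

*(a) If $K=\{y\mid h_j(y)\le0,\ j=1,\dots,r\}$ with convex $C^2$ functions $h_j$ and a Slater point, then*
$$q(u)=\max_\mu\sum_j\mu_j\langle u,D^2h_j(y)u\rangle .$$
*The maximum is over the multipliers $\mu\ge0$ with $\sum_j\mu_jDh_j(y)=\lambda$ and $\mu_jh_j(y)=0$.*

*(b) If $K$ is the cone of positive semidefinite matrices with nonnegative entries and $(y,\lambda)=(X,-Y)$, then*
$$q(U)=\max\,2\langle P,UX^\dagger U\rangle .$$
*The maximum is over the compact set of decompositions $Y=P+N$ such that $P\succeq0$, $PX=0$, $N\ge0$ has zero diagonal, and $N_{ij}X_{ij}=0$ for all $i,j$. Here $X^\dagger$ is the pseudoinverse.*

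*(c) If $K$ is $C^2$-cone reducible, then $q$ is a quadratic form. This covers all finite products of half-lines, second-order cones, and real or Hermitian semidefinite cones.*

## 3 Sufficient conditions for uniqueness under the Aubin property

The first lemma applies the degree argument of [14] to the directional derivative.

**Lemma 3** *Let $\Pi_K$ be directionally differentiable near $\bar z=\bar y+\bar\lambda$. Suppose that (4) holds at $(\bar y,\bar\lambda)$, where $C=C(\bar y,\bar\lambda)$ is semialgebraic and $q$ is convex on $C$ and agrees there with a quadratic form. Then $K$ is rigid at $(\bar y,\bar\lambda)$.*

*Proof* Let $M$ be as in Definition 1, and suppose that

$$\Psi(x,z)=M(x,\Pi_Kz,z-\Pi_Kz) \tag{5}$$

is regular at $\bar u=(0,\bar z)$. The difference quotients $(\Psi(\bar u+t\,\cdot)-\Psi(\bar u))/t$ converge locally uniformly to $\Psi'=\Psi'(\bar u;\cdot)$. The inclusions defining regularity pass to the limit. So $\Psi'$ is regular at every point.

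Write $q(u)=\langle Qu,u\rangle$ on $C$, with $Q$ symmetric. By (4), $u=\Pi_K'(\bar z;d)$ holds if and only if $d-u-Qu\in N_C(u)$. Hence
$$\zeta\mapsto d=\zeta+Q\Pi_C\zeta$$
is a bi-Lipschitz homeomorphism of $\mathbb R^m$. Its inverse is $d\mapsto d-Q\Pi_K'(\bar z;d)$, and $\Pi_K'(\bar z;d)=\Pi_C\zeta$.

In the variables $(x,\zeta)$, the map $\Psi'$ is therefore a linear function of $(x,\Pi_C\zeta,\zeta-\Pi_C\zeta)$. This is the form required in Proposition 2(d), with the set $\mathbb R^n\times C$. The map is semialgebraic and regular, so it is open and discrete by Proposition 2(a). It follows that $|\operatorname{ind}(\Psi',0)|=1$.

Being discrete and positively homogeneous, $\Psi'$ vanishes only at $0$. Since $\Psi(\bar u+v)-\Psi(\bar u)=\Psi'(v)+o(\|v\|)$, we get $|\operatorname{ind}(\Psi,\bar u)|=1$. Parts (a) and (b) of Proposition 2 show that $\Psi$ is injective near $\bar u$. $\square$

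The next lemma gives rigidity at points about whose structure nothing is assumed.

**Lemma 4** (Removable sets). *Let $m\ge2$, and let $\Pi_K$ be directionally differentiable near $\bar y+\bar\lambda$. Suppose that $K$ is rigid at all points of $\Gamma_K\setminus E$ near $(\bar y,\bar\lambda)$, where $\mathcal H^{m-2}(E)=0$. Then $K$ is rigid at $(\bar y,\bar\lambda)$.*

*Proof* Let the map $\Psi$ in (5) be regular at $\bar u$. On a small open ball around $\bar u$ it is regular at every point, open and discrete. Its branch set in this ball lies in
$$\mathbb R^n\times\{y+\lambda\mid(y,\lambda)\in E\}.$$
This set has $\mathcal H^{n+m-2}$ measure zero, and so has its image under the Lipschitz map $\Psi$. By Proposition 2(c), the branch set is empty. $\square$

For semialgebraic $K$ we may thus ignore any semialgebraic subset of $\Gamma_K$ of codimension at least three.

## 4 Aubin property without uniqueness

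We say that $K$ has a *crossing* at $\bar y$ if there are local $C^2$ coordinates $(\xi,s,t,\theta)\in\mathbb R^k\times\mathbb R\times\mathbb R\times\mathbb R^l$, centered at $\bar y$, in which

$$K=\{(\xi,s,t,\theta)\mid(\xi,st)\in\mathcal C,\ (s,t)\in\Delta\}. \tag{6}$$

Here $\Delta$ is $\mathbb R^2$ or $\mathbb R\times\mathbb R_+$. The set $\mathcal C\subset\mathbb R^k\times\mathbb R$ is a pointed closed convex semialgebraic cone on which the last coordinate $\tau$ takes both signs.

**Theorem 1** *If $K$ has a crossing at $\bar y$, then $K$ branches at $(\bar y,\bar\lambda)$ for some $\bar\lambda$. If $\mathcal C=\{(\xi,\tau)\in\mathbb R^2\mid\xi\ge|\tau|\}$ and $\Delta=\mathbb R^2$, this holds for every nonzero $\bar\lambda\in N_K(\bar y)$.*

*Proof* By Lemma 2 we may work in the coordinates (6) and omit $\theta$.

*Step 1: the graph of the normal cone.* Since $\tau$ takes both signs on $\mathcal C$, the inclusion $(0,\sigma)\in\mathcal C^-$ implies $\sigma=0$. So Robinson's constraint qualification holds for (6), and

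$$N_K(\xi,s,t)=\{(\eta,\ \sigma\,(t,s)+\nu)\mid(\eta,\sigma)\in N_{\mathcal C}(\xi,st),\ \nu\in N_\Delta(s,t)\}.$$

For the same reason the sections $\{\sigma\mid(\eta,\sigma)\in\mathcal C^-\}$ are bounded. As $\mathcal C$ is pointed, $\mathcal C^-$ has interior points. Hence, for $\eta$ in a nonempty open set, the section is an interval
$$[\beta(\eta)-\gamma(\eta),\ \beta(\eta)+\gamma(\eta)]\qquad\text{with }\gamma(\eta)>0 .$$

The functions $\beta$ and $\gamma$ are semialgebraic, so they are $C^2$ near some point $\bar\eta$ of this set. Put $\bar\lambda=(\bar\eta,0,0)$. In the special case of the theorem we have $\beta=0$ and $\gamma=-\eta$, and every $\bar\eta<0$ can be used.

For $\eta$ near $\bar\eta$, the relation $(\eta,\sigma)\in N_{\mathcal C}(\xi,\tau)$, or equivalently $(\xi,\tau)\in N_{\mathcal C^-}(\eta,\sigma)$, means that

$$\sigma\in\beta(\eta)+\gamma(\eta)\operatorname{Sign}\tau,\qquad \xi=-\tau D\beta(\eta)-|\tau|D\gamma(\eta),$$

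where $\operatorname{Sign}0=[-1,1]$. Define

$$\mathcal G=\{(s,t,\omega)\mid(s,t)\in\Delta,\ \omega\in\operatorname{Sign}(st)\,(t,s)+N_\Delta(s,t)\}\subset\mathbb R^4 .$$

Near $(0,\bar\lambda)$, the set $\Gamma_K$ then has a bi-Lipschitz parametrization by $\eta$ and $(s,t,\omega)\in\mathcal G$. The normal vector is $\lambda=(\eta,\ \beta(\eta)(t,s)+\gamma(\eta)\omega)$.

*Step 2: reduction to the plane.* Let $\bar\beta=\beta(\bar\eta)$ and $\bar\gamma=\gamma(\bar\eta)$. Let $H$ be the Hessian of $-\bar\beta st-\frac14\bar\gamma(s^2+t^2)$. In the above parametrization,

$$Hy+\lambda=\Big(\eta,\ \tfrac12\bar\gamma\,\pi(s,t,\omega)+(\beta(\eta)-\bar\beta)(t,s)+(\gamma(\eta)-\bar\gamma)\,\omega\Big),\qquad \pi(s,t,\omega)=2\omega-(s,t).$$

The last two summands are products of Lipschitz functions that vanish at the reference point. Their Lipschitz constants near that point are arbitrarily small. By Proposition 1, it suffices to show that $\pi:\mathcal G\to\mathbb R^2$ is regular at $0$ and not locally injective.

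*Step 3: the planar map.* For $\Delta=\mathbb R^2$, the set $\mathcal G$ is a cycle of eight two-dimensional cones, one over each quadrant and one over each half-axis. Start with the cone over the first quadrant, which is spanned by $(1,0,0,1)$ and $(0,1,1,0)$. The images under $\pi$ of the successive generators are

$$(-1,2),\ (2,-1),\ (-2,-1),\ (1,2),\ (1,-2),\ (-2,1),\ (2,1),\ (-1,-2).$$

For $\Delta=\mathbb R\times\mathbb R_+$ there are five cones. The first four generators are the same, and the fifth is $(0,0,0,-1)$. Their images are

$$(-1,2),\ (2,-1),\ (-2,-1),\ (1,2),\ (0,-2).$$

In both lists, all determinants of cyclically consecutive vectors are negative. The first list turns three times around the origin and the second twice. Up to a bi-Lipschitz homeomorphism $\mathcal G\to\mathbb R^2$, the map $\pi$ is therefore $\rho e^{i\vartheta}\mapsto\rho e^{iN\vartheta}$ with $N=3$ or $N=2$. This map is regular at $0$ and is $N$-to-one off the origin. $\square$

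*Remark 1* (The example (3)). With $\xi=y_3-y_1^2-y_2^2$ and $(s,t)=(y_1,y_2)$, problem (3) becomes
$$\min\{\xi-\tfrac12(s^2+t^2)\mid\xi\ge2|st|\}.$$
This is the situation of the proof with $\bar\eta=-1$, $\bar\beta=0$ and $\bar\gamma=2$. So $\Sigma$ has the Aubin property. For $b=0$ and $a=(a_1,a_2,0)\neq0$, the critical points correspond to the three solutions of $\pi=(a_1,a_2)$.

The argument in [12, §5] applies a persistence theorem to a system whose right-hand sides are confined to the image of $Dh(\bar y)$. The second-order remainder of $h$ need not take values in this subspace, and in (3) it does not.

## 5 Sets described by smooth inequalities

Let $K=\{y\mid h_j(y)\le0,\ j=1,\dots,r\}$ with convex $C^2$ functions $h_j$ and a Slater point. All statements are local, so convexity near the point under consideration is enough.

The critical cones are polyhedral. The function $q$ in Proposition 3(a) is even and homogeneous of degree two, so it is quadratic on every line through the origin. Lemma 3 therefore gives:

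$$K\text{ is rigid at }(y,\lambda)\text{ if the multiplier }\mu\text{ is unique, or if }\dim C(y,\lambda)\le1. \tag{7}$$

Fix vectors $a_1,\dots,a_r\in\mathbb R^m$ satisfying MFCQ, that is, $\langle a_j,d_0\rangle>0$ for some $d_0$ and all $j$. Call a system as above *admissible* if $h_j(0)=0$ and $Dh_j(0)=a_j$ for all $j$. Consider the following condition.

**(CQ)** If $d\ne0$ and $\langle a_j,d\rangle\le0$ for all $j$, then every family of at most $m-1$ of the vectors $a_j$ orthogonal to $d$ is linearly independent.

**Theorem 2** (The weakest constraint qualification). *If (CQ) holds, then for every admissible system $K$ is rigid at all $(y,\lambda)\in\Gamma_K$ with $y$ near $0$. If (CQ) fails, then there is an admissible $C^\infty$ system for which $K$ branches at points $(y_k,\lambda_k)$ with $y_k\to0$.*

*Proof* Suppose that $K$ is not rigid at points $(y_k,\lambda_k)$ with $y_k\to0$. By (7), there are two different multipliers at $(y_k,\lambda_k)$, and $\dim C(y_k,\lambda_k)\ge2$.

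The gradients $Dh_j(y_k)$ indexed by the union of the two supports are linearly dependent. They are orthogonal to $C(y_k,\lambda_k)$, so their rank is at most $m-2$. Hence they contain a dependent family $J$ with $|J|\le m-1$. Along a subsequence $J$ is fixed, and then $(a_j)_{j\in J}$ is dependent too.

If some $y_k$ in this subsequence is $0$, let $d$ be a nonzero vector of $C(y_k,\lambda_k)$. Otherwise let $d$ be an accumulation point of $y_k/\|y_k\|$. In both cases $\langle a_j,d\rangle\le0$ for all $j$, with equality for $j\in J$. Thus (CQ) fails.

Conversely, let a unit vector $d$ and a family $J$ violate (CQ). The space $L=\operatorname{span}\{a_j\mid j\in J\}$ has dimension at most $m-2$. Choose a unit vector $e$ orthogonal to $L$ and $d$, and decompose $w\in\mathbb R^m$ orthogonally as
$$w=\xi+se+td+\theta,\qquad\xi\in L .$$
By linear dependence, there is a vector $(c_j)_{j\in J}$ outside the image of $\xi\mapsto(\langle a_j,\xi\rangle)_{j\in J}$. Let $\chi$ be a $C^\infty$ function with $\chi(0)=0$ and with simple zeros $t_k\downarrow0$. Put

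$$\ell_j(w)=\langle a_j,w\rangle+c_j\,s\,\chi(t)\quad(j\in J),\qquad \ell_j(w)=\langle a_j,w\rangle-\|w\|^2\quad(j\notin J).$$

Let $h_j=\ell_j\circ\Phi$, where $\Phi(y)=y+R\|y\|^2d_0$ is a local diffeomorphism at $0$. Then $Dh_j(0)=a_j$ and
$$D^2h_j(0)=D^2\ell_j(0)+2R\langle a_j,d_0\rangle I .$$
For large $R$ these Hessians are positive definite, so the system is admissible.

At $w=t_kd$ exactly the constraints in $J$ are active. In the coordinates $(\xi,s,\chi(t),\theta)$ the feasible set has the form (6), with $\Delta=\mathbb R^2$ and
$$\mathcal C=\{(\xi,\tau)\in L\times\mathbb R\mid\langle a_j,\xi\rangle+c_j\tau\le0,\ j\in J\}.$$
This cone is pointed by the choice of $(c_j)$, and $\tau$ takes both signs on it by MFCQ. Theorem 1 applies at $y_k=\Phi^{-1}(t_kd)$. $\square$

*Remark 2* (Relation to LICQ). Linear independence of all the $a_j$ implies (CQ). The two conditions are equivalent if the $a_j$ span a subspace of codimension at least two. In general (CQ) is weaker. It always holds for $m\le2$, and it allows any number of gradients in general position.

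For two analytic inequalities we can decide the question at each individual point.

**Theorem 3** *Let $r=2$, with $h_1,h_2$ convex and real analytic and with a Slater point, and let $(\bar y,\bar\lambda)\in\Gamma_K$. If $\bar\lambda\ne0$ and $K=\{\xi\ge|st|\}$ in some analytic coordinates $(\xi,s,t,\theta)$ centered at $\bar y$, then $K$ branches at $(\bar y,\bar\lambda)$. In all other cases it is rigid there.*

*Proof* The first assertion is contained in Theorem 1.

Suppose that $K$ is not rigid at $(\bar y,\bar\lambda)$. By (7) the multiplier is not unique. Hence $\bar\lambda\ne0$, both constraints are active, and their gradients are positively proportional. In orthonormal coordinates $(w,\rho)\in\mathbb R^{m-1}\times\mathbb R$ centered at $\bar y$, we have locally
$$K=\{\rho\ge\max(\varphi_1(w),\varphi_2(w))\},$$
where the $\varphi_i$ are convex and analytic, with $\varphi_i(0)=0$ and $D\varphi_i(0)=0$.

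The critical cone is $\mathbb R^{m-1}\times\{0\}$, and $q(u)=\|\bar\lambda\|\max_i\langle u,D^2\varphi_i(0)u\rangle$. Put $\delta=\varphi_1-\varphi_2$. By Lemma 3, the Hessian $D^2\delta(0)$ is indefinite.

By (7), the non-rigid points near $(\bar y,\bar\lambda)$ lie over $Z=\{w\mid\delta(w)=0,\ D\delta(w)=0\}$. The normal cones there are rays. So these points lie in a Lipschitz image of the product of $Z$ with an interval. Lemma 4 shows that $Z$ has positive $\mathcal H^{m-3}$ measure in every neighborhood of $0$.

Locally $Z$ lies in a manifold of dimension $m-1-\operatorname{rank}D^2\delta(0)$. Hence this rank is two. The Morse lemma with parameters gives analytic coordinates $(s,t,\theta)$ in which $\delta=2st+\psi(\theta)$. The zero set of the analytic function $\psi$ has positive measure, so $\psi\equiv0$. With $\xi=\rho-\frac12(\varphi_1+\varphi_2)$ we obtain $K=\{\xi\ge|st|\}$. $\square$

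## 6 Copositive, doubly nonnegative and chordal cones

Let $\mathrm{DNN}_k$ be the cone of positive semidefinite $k\times k$ matrices with nonnegative entries. Let $\mathrm{CP}_k$ be the cone generated by the matrices $xx^T$ with $x\ge0$, and let $\mathrm{COP}_k=\mathrm{CP}_k^*$ be the copositive cone. Recall that $\mathrm{CP}_k=\mathrm{DNN}_k$ for $k\le4$, see [2].

**Theorem 4** *Each of the cones $\mathrm{DNN}_k$, $\mathrm{DNN}_k^*$, $\mathrm{CP}_k$ and $\mathrm{COP}_k$ is rigid for $k\le3$ and branches for $k\ge4$.*

*Proof* By Lemma 2(iii) it suffices to consider $\mathrm{DNN}_k$ and $\mathrm{CP}_k$.

*The case $k\le3$.* By Lemma 3 it is enough to show that the function $q$ of Proposition 3(b) is quadratic on the critical cone. This is clear if $X=0$ or if the decomposition of $Y$ is unique.

Otherwise let $W=P-P'=N'-N\ne0$ be the difference of two decompositions. Then $W$ has zero diagonal, $WX=0$, and $W_{ij}X_{ij}=0$ for all $i,j$. A nonzero symmetric matrix with zero trace has rank at least two. So $k=3$ and $X=xx^T$, where $x\ge0$ has a zero component. Moreover $\langle W,UX^\dagger U\rangle$ is a positive multiple of $\langle WUx,Ux\rangle$. Up to a permutation there are two cases.

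- Let $x_1,x_2>0=x_3$. Then $W_{12}=0$, and $W_{13}$ and $W_{23}$ are both nonzero. So the entries $13$ and $23$ of $N+N'$ are positive, which forces $U_{13}=U_{23}=0$ on the critical cone. Thus $(Ux)_3=0$ and $\langle WUx,Ux\rangle=0$. All decompositions give the same value.
- Let $x_1>0=x_2=x_3$. Then only $W_{23}=W_{32}$ is nonzero, and $\langle WUx,Ux\rangle=2x_1^2W_{23}U_{12}U_{13}$. On the tangent cone we have $U_{12},U_{13}\ge0$. So the decomposition with the largest entry $P_{23}$ attains the maximum for all $U$ in the critical cone.

*The case $k=4$.* We show that there is a crossing at

$$\bar X=\begin{pmatrix}1&1&0&1\\1&1&0&1\\0&0&0&0\\1&1&0&2\end{pmatrix}.$$

For $X$ near $\bar X$, the principal submatrix $A$ with indices $1,4$ is positive definite. Let $S$ be its Schur complement, indexed by $2,3$. Put $\alpha=A^{-1}(X_{12},X_{42})^T$, which is close to $(1,0)^T$. Then
$$S_{23}=X_{23}-\alpha_1X_{13}-\alpha_2X_{34}.$$
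Locally, $X\in\mathrm{DNN}_4$ means that $S\succeq0$ and $X_{13},X_{23},X_{34}\ge0$. The functions

$$\xi=(\alpha_1X_{13},\,X_{23},\,S_{22},\,S_{33}),\qquad s=\alpha_2,\qquad t=X_{34},\qquad\theta=(A-\bar A,\ \alpha_1-1)$$

are local coordinates. In them we obtain (6) with $\Delta=\mathbb R\times\mathbb R_+$ and

$$\mathcal C=\left\{(\xi,\tau)\ \middle|\ \xi_1,\xi_2\ge0,\ \begin{pmatrix}\xi_3&\xi_2-\xi_1-\tau\\ \xi_2-\xi_1-\tau&\xi_4\end{pmatrix}\succeq0\right\}.$$

This cone is pointed, and $\tau$ takes both signs on it. So Theorem 1 applies.

*The case $k>4$.* Let $K$ be $\mathrm{DNN}_k$ or $\mathrm{CP}_k$. Let $Y$ have positive entries outside its leading $4\times4$ block $Y'$. Then $Y\in K^*$ if and only if $Y'\in\mathrm{DNN}_4^*$. In that case a matrix $X\in K$ is orthogonal to $Y$ if and only if it vanishes outside the leading block and this block is orthogonal to $Y'$. For such $Y$, the graph $\Gamma_K$ thus coincides with the graph belonging to $\mathrm{DNN}_4\times\{0\}$. Lemma 2(ii) finishes the proof. $\square$

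For a graph $G$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$, let $K_G^{\mathbb F}$ be the cone of positive semidefinite matrices over $\mathbb F$ whose off-diagonal entries vanish outside the edges of $G$. We regard it as a subset of the real space of self-adjoint matrices with this pattern.

We use three standard facts on chordal graphs, see [18].

- The dual cone consists of the $Y$ with $Y_{QQ}\succeq0$ for all cliques $Q$.
- A connected chordal graph that is not complete has two non-adjacent simplicial vertices, that is, vertices whose neighbors form a clique.
- Such a graph has maximal cliques $C_1\ne C_2$ whose nonempty intersection $Q$ separates $C_1\setminus Q$ from $C_2\setminus Q$. Any two adjacent nodes of a clique tree will do.

**Theorem 5** *Let $G$ be chordal.*

*(a) $K_G^{\mathbb R}$ and its dual are rigid if $G$ is a disjoint union of complete graphs. Otherwise they branch.*

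*(b) $K_G^{\mathbb C}$ and its dual are rigid.*

*Proof* If all components of $G$ are complete, rigidity follows from Lemma 3 and Proposition 3(c). Assume now that some component is not complete.

(a) Choose $C_1,C_2,Q$ as above, and label vertices so that $1\in C_1\setminus Q$, $2\in Q$ and $3\in C_2\setminus Q$. Let $I$ be the set of vertices outside $Q\cup\{1,3\}$. Let $\bar X$ be the diagonal matrix with ones on $I\cup\{2\}$ and zeros elsewhere.

For $X$ near $\bar X$, let $Z$ be the Schur complement of $X_{II}$. No path through $I$ joins $1$ to $3$, so $Z_{13}=0$. All other pairs in $Q\cup\{1,3\}$ are edges. Hence the remaining entries of $Z$, together with the free entries in the rows $I$ of $X$, are local coordinates.

Let $S$ be the Schur complement of $Z_{22}$ in $Z$, and put $s=Z_{12}/Z_{22}$ and $t=-Z_{23}$. Then $S_{13}=st$. The other entries of $S$ can serve as coordinates $\xi$ in place of the corresponding entries of $Z$. Since $X\succeq0$ if and only if $S\succeq0$, this is a crossing in which $\mathcal C$ is a semidefinite cone and $\tau$ is an off-diagonal entry. Apply Theorem 1.

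(b) We use induction on the number of edges. Let $v,v'$ be non-adjacent simplicial vertices of a non-complete component, with neighborhoods $Q,Q'$. Consider a point $(X,-Y)\in\Gamma_K$, where $K=K_G^{\mathbb C}$.

If $X_{vv}>0$, taking the Schur complement of $X_{vv}$ creates no fill-in. So $K$ is diffeomorphic near $X$ to the product of $K_{G-v}^{\mathbb C}$ with a linear space.

If $Y_{QQ}\succ0$, then near $Y$ the only condition involving $v$ in the dual cone is $Y_{vv}-Y_{vQ}Y_{QQ}^{-1}Y_{Qv}\ge0$. So $K^*$ is diffeomorphic near $Y$ to the product of $(K_{G'}^{\mathbb C})^*$ with a linear space, where $G'$ arises from $G$ by deleting the edges at $v$.

In both cases $K$ is rigid at $(X,-Y)$, by induction and Lemma 2. The same argument applies to $v'$.

There remains the set $E$ on which $X_{vv}=X_{v'v'}=0$ and both $Y_{QQ}$ and $Y_{Q'Q'}$ are singular. On $E$ the rows $v,v'$ of $X$ vanish. So the restriction of $(X,-Y)$ to $G-v-v'$ lies in the normal cone graph of $K_{G-v-v'}^{\mathbb C}$, which has dimension $m-2-2|Q|-2|Q'|$.

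The remaining data are $Y_{vv}$, $Y_{v'v'}$, $Y_{Qv}$ and $Y_{Q'v'}$. The last two lie in the images of $Y_{QQ}$ and $Y_{Q'Q'}$, each of which has real codimension at least two. Hence $\dim E\le m-4$, and Lemma 4 applies. $\square$

## 7 Homogeneous cones

A pointed closed convex cone with nonempty interior is *homogeneous* if its linear automorphisms act transitively on the interior. We use Vinberg's structure theory [19] in the matrix form of Ishi [10].

Up to linear isomorphism, every homogeneous cone arises as follows. There are spaces $V_{lk}$ of real $\nu_l\times\nu_k$ matrices, $1\le k<l\le r$, such that

$$V_{lk}V_{kj}\subset V_{lj},\qquad V_{lj}V_{kj}^T\subset V_{lk}\quad(j<k<l),\qquad AA^T\in\mathbb R\,I\quad(A\in V_{lk}). \tag{8}$$

Let $V$ be the space of symmetric block matrices $X$ with diagonal blocks $x_{kk}I$ and lower blocks $X_{lk}\in V_{lk}$. Then
$$K=\{X\in V\mid X\succeq0\}.$$
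The lower triangular matrices $T$ with blocks in the $V_{lk}$ and positive scalar diagonal blocks form a group. It acts on $V$ and on $K$ by $X\mapsto TXT^T$.

Define a Euclidean norm on $V_{lk}$ by $AA^T=\|A\|^2I$, and put
$$\langle X,Y\rangle=\sum_kx_{kk}y_{kk}+2\sum_{k<l}\langle X_{lk},Y_{lk}\rangle .$$

The *block dimensions* are $n_{kl}=n_{lk}=\dim V_{lk}$. We call three distinct indices $(i;j,k)$ a *Vinberg triple* if

$$n_{ij}=n_{ik}=1,\qquad n_{jk}=0 .$$

**Theorem 6** *A homogeneous cone is rigid if it has no Vinberg triple. Otherwise it branches.*

We begin with some consequences of (8). Write $k\prec l$ if $k<l$ and $n_{kl}>0$. Since $\|AB\|=\|A\|\,\|B\|$ for $A\in V_{lk}$ and $B\in V_{kj}$,

$$j\prec k\prec l\quad\Longrightarrow\quad n_{jl}\ge\max(n_{jk},n_{kl}). \tag{9}$$

Thus $\prec$ is a partial order. Every set $I$ of indices defines a homogeneous cone $K_I\subset V_I$. The cone $K$ is the product of the cones belonging to the connected components of the order.

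For $X\in K$, a zero diagonal block forces the corresponding row and column to vanish. The same holds for $Y\in K^*$. Indeed, for $A\in V_{lk}$ and $t\in\mathbb R$, the matrix with blocks $t^2I$, $tA$ and $\|A\|^2I$ in the positions $kk$, $lk$ and $ll$ belongs to $K$. This gives $\|Y_{lk}\|^2\le y_{kk}y_{ll}$.

**Lemma 5** *Let $K'$ be the cone obtained by deleting the index $v$.*

*(a) If $v$ is minimal, then a diffeomorphism of $\{x_{vv}>0\}$ carries $K$ to $K'\times\mathbb R^d\times(0,\infty)$.*

*(b) If $v$ is maximal, then a diffeomorphism of $\{y_{vv}>0\}$ carries $K^*$ to $(K')^*\times\mathbb R^d\times(0,\infty)$.*

*Proof* Write $X'$ and $Y'$ for the parts without the index $v$.

(a) Let $U$ be the off-diagonal part of column $v$. By (8), the Schur complement $X'-UU^T/x_{vv}$ lies in the space of $K'$. It belongs to $K'$ if and only if $X\in K$.

(b) Let $x$ and $y$ be the off-diagonal parts of row $v$ of $X$ and $Y$. For a row $\ell$ of the same kind, let $T_\ell$ be the identity matrix with $\ell$ inserted in row $v$. The automorphism $X\mapsto T_\ell XT_\ell^T$ fixes $X'$ and replaces $x_{vv}$ by
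$$x_{vv}+2\langle\ell,x\rangle+\langle\Omega(\ell),X'\rangle,$$
where $\Omega$ is a quadratic map. Its adjoint is an automorphism of $K^*$. It sends $(Y',0,y_{vv})$ to $(Y'+y_{vv}\Omega(\ell),\ y_{vv}\ell,\ y_{vv})$.

For $y_{vv}>0$, the point $(Y',0,y_{vv})$ lies in $K^*$ if and only if $Y'\in(K')^*$. Hence $(Y',y,y_{vv})\in K^*$ if and only if $Y'-\Omega(y)/y_{vv}\in(K')^*$. $\square$

*Proof of Theorem 6* **Branching.** Let $(i;j,k)$ be a Vinberg triple. By (9), $i$ lies either above both $j$ and $k$ or below both. We treat the first case. The second is the same with the order reversed.

Suppose that $j\prec v\prec i$ for some $v$. Then $n_{jv}=n_{vi}=1$ by (9), and $v\prec k$ is impossible. If $k\prec v$, then $(v;j,k)$ is a Vinberg triple. Otherwise $(i;v,k)$ is one. In both cases fewer indices lie between members of the new triple. The same applies with $j$ and $k$ exchanged. So there is a Vinberg triple $I_0$ such that no other index lies between two of its members.

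Taking Schur complements shows that $K_{I_0}$ is isomorphic to $K_G^{\mathbb R}$, where $G$ is the path on three vertices. If $i$ lies below $j$ and $k$, it is isomorphic to the dual of this cone. By Theorem 5(a), $K_{I_0}$ branches.

Now let $I\supsetneq I_0$ and $u\in I\setminus I_0$. Either no member of $I_0$ lies below $u$, or none lies above it. Hence $I\setminus I_0$ contains a minimal or a maximal element of $I$. We can therefore pass from the full index set to $I_0$ by deleting one minimal or maximal index at a time. Lemmas 5 and 2 carry branching back from $K_{I_0}$ to $K$.

**Rigidity.** Assume that there is no Vinberg triple, and use induction on $r$. By Lemmas 5 and 2, $K$ is rigid at all points of $\Gamma_K$ outside

$$E=\{(X,-Y)\in\Gamma_K\mid x_{vv}=0\text{ for all minimal }v,\quad y_{ww}=0\text{ for all maximal }w\}.$$

This set is the product of the corresponding sets for the components of the order. We claim that each component satisfies one of two alternatives:

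- its cone is a half-line, a second-order cone or a real semidefinite cone; or
- its set $E$ has codimension at least three in its normal cone graph.

The claim proves the theorem. If the second alternative occurs for some component, Lemma 4 applies. Otherwise Lemma 3 and Proposition 3(c) apply.

To prove the claim, let the order be connected with $r\ge2$. On $E$ we have $X_{wv}=Y_{wv}=0$ whenever $v$ is minimal and $w$ is maximal. The map $(X,-Y)\mapsto X-Y$ is a semialgebraic homeomorphism of $\Gamma_K$ onto $V$. Therefore

$$\operatorname{codim}E\ \ge\ \sum_{v\text{ minimal},\ w\text{ maximal}}n_{vw}. \tag{10}$$

We may assume that this sum is at most two. The comparable pairs $(v,w)$ in it are the edges of a connected bipartite graph on the minimal and maximal indices. Two such edges would share a vertex and form a Vinberg triple. Hence there is only one, and the order has a least element $v$ and a greatest element $w$. Three cases remain.

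*Case 1: $r=2$.* Then $K=\{x_{vv}x_{ww}\ge\|X_{wv}\|^2,\ x_{vv},x_{ww}\ge0\}$ is a second-order cone.

*Case 2: $n_{vw}=1$.* By (9), all block dimensions are at most one. Two incomparable indices would form a Vinberg triple with $w$. So all block dimensions equal one.

Choose unit elements $A_k\in V_{kv}$ and put $A_v=I$. By (8), for $k<l$ the matrix $A_lA_k^T$ spans $V_{lk}$, and $A_lA_k^TA_k=A_l$. The linear bijection $(x_{lk})\mapsto(x_{lk}A_lA_k^T)$ therefore respects Cholesky factorizations. It maps the real semidefinite cone of order $r$ onto $K$.

*Case 3: $n_{vw}=2$ and $r\ge3$.* Let $I$ be the set of indices other than $v$ and $w$. For $(X,-Y)\in E$, row $v$ of $X$ and row $w$ of $Y$ vanish. So the restriction $(X_I,-Y_I)$ belongs to $\Gamma_{K_I}$.

The pair $(X,Y)$ is determined by this restriction together with $x_{ww}$, $y_{vv}$, the row $x=(X_{wk})_{k\in I}$ and the column $y=(Y_{kv})_{k\in I}$. These data have total dimension $\dim V-2$. It suffices to show that, for each fixed $(X_I,Y_I)$, either $x$ or $y$ is confined to a proper subspace.

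If $X_I\succ0$, then $Y_I=0$ and hence $y=0$. This is a proper restriction, because $n_{vk}>0$ for $k\in I$.

If $X_I$ is singular, successive Schur complements give $X_I=TDT^T$. Here $T$ belongs to the triangular group of $K_I$, and $D$ is diagonal with a zero block at some $k\in I$. Choose a nonzero $A\in V_{wk}$ and put
$$\ell=(0,\dots,A,\dots,0)\,T^{-1}.$$
By (8), $\ell$ is a nonzero row of the same kind as $x$, and $\ell X_I\ell^T=0$. Since $X\succeq0$, it follows that $\ell x^T=0$, and so $\langle\ell,x\rangle=0$.

Thus $\operatorname{codim}E\ge3$, which proves the claim. $\square$

*Remark 3* (Beyond cone reducibility). Theorem 6 gives rigidity for every homogeneous cone without one-dimensional off-diagonal blocks, and for every homogeneous cone without zero-dimensional ones. Such cones need not be $C^2$-cone reducible.

An example is the dual of $K_G^{\mathbb C}$ for the path $1,2,3$. Near $\operatorname{diag}(1,0,1)$ it is given by
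$$Y_{22}\ge\max\big(|Y_{12}|^2/Y_{11},\ |Y_{23}|^2/Y_{33}\big).$$
For a nonzero normal vector at this point, $q(U)$ is a positive multiple of $\max(|U_{12}|^2,|U_{23}|^2)$, which is not a quadratic form. This cone is rigid, while the cone defined by the same formula over $\mathbb R$ branches.

## References

1. A.P. Barreto, M.C. Fenille and L. Hartmann. Inverse mapping theorem and local forms of continuous mappings. *Topology Appl.*, 197:10–20, 2016.
2. A. Berman and N. Shaked-Monderer. *Completely Positive Matrices*. World Scientific, 2003.
3. J.F. Bonnans, R. Cominetti and A. Shapiro. Sensitivity analysis of optimization problems under second order regular constraints. *Math. Oper. Res.*, 23:806–831, 1998.
4. J.F. Bonnans and A. Shapiro. *Perturbation Analysis of Optimization Problems*. Springer, New York, 2000.
5. L. Chen, R. Chen, D. Sun and L. Zhang. Characterizations of the Aubin property of the solution mapping for nonlinear semidefinite programming. arXiv:2408.08232.
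6. L. Chen, R. Chen, D. Sun and J. Zhu. Aubin property and strong regularity are equivalent for nonlinear second-order cone programming. arXiv:2406.13798.
7. A.L. Dontchev and R.T. Rockafellar. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.*, 6:1087–1105, 1996.
8. D. Drusvyatskiy, B.S. Mordukhovich and T.T.A. Nghia. Second-order growth, tilt stability, and metric regularity of the subdifferential. *J. Convex Anal.*, 21:1165–1192, 2014.
9. P. Fusek. Isolated zeros of Lipschitzian metrically regular $\mathbb R^n$ functions. *Optimization*, 49:425–446, 2001.
10. H. Ishi. Matrix realization of a homogeneous cone. In *Geometric Science of Information*, Lecture Notes in Comput. Sci. 9389, 248–256. Springer, 2015.
11. D. Klatte and B. Kummer. *Nonsmooth Equations in Optimization*. Kluwer, Dordrecht, 2002.
12. D. Klatte and B. Kummer. Aubin property and uniqueness of solutions in cone constrained optimization. Preprint, revised 11 June 2012. All references are to this version.
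13. D. Kuhn and R. Löwen. Piecewise affine bijections of $\mathbb R^n$, and the equation $Sx^+-Tx^-=y$. *Linear Algebra Appl.*, 96:109–129, 1987.
14. J. Ma and D. Sun. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194, version of August 2026.
15. O. Martio, S. Rickman and J. Väisälä. Topological and metric properties of quasiregular mappings. *Ann. Acad. Sci. Fenn. Ser. A I*, 488, 1971.
16. W. Ouyang and A. Milzarek. From metric to strong metric regularity: a second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164.
17. S. Rickman. *Quasiregular Mappings*. Springer, Berlin, 1993.
18. L. Vandenberghe and M.S. Andersen. Chordal graphs and semidefinite optimization. *Found. Trends Optim.*, 1:241–433, 2015.
19. E.B. Vinberg. The theory of convex homogeneous cones. *Trans. Moscow Math. Soc.*, 12:340–403, 1963.
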